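\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{The price of safe exploration\\ under polyhedral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the disturbance and the initial state must be for a deterministic policy to keep an unknown linear system within state and input constraints from the first sample on, without resets or an initial stabilizing controller. The constraint sets are symmetric polytopes with at most $N$ pairs of facets. We assume a known bound on the system gains in the norms of these polytopes, and that the model-based invariance problem is feasible with a known margin. All constants depend only on this bound and this margin.

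For a possibly underactuated system with $m$ inputs, a relative level $\exp(-O(\sqrt m\log N))$ can be tolerated in two cases: the input matrix is known up to a small dimension-independent error, or the input set is a box and at most $\sqrt m$ inputs act directly on each state constraint. For fully actuated systems with $n$ states, known input matrix and $n\le N\le 2^n$, the optimal level is $\exp(-\Theta(\sqrt{n\log N}))$ for the worst polytope and $\exp(-\Theta(\sqrt{n\log n}))$ for a box. Thus the exponential cost known for Euclidean bounds arises in this setting only with exponentially many facets.
\end{abstract}

\section{Introduction}

State and input constraints are commonly enforced by making a set robustly invariant \cite{blanchini}. Bisoffi, De Persis and Tesi \cite{bdt} showed that, for a polyhedral set, this can be done without a model. A linear program built from noisy data decides whether a single gain works for all systems that could have produced those data.

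The data in \cite{bdt} come from an open-loop experiment that is not required to respect the constraints, and the design of an experiment that does is listed there as future work. The difficulty is a circular one. A safe controller needs data, and an unstable system amplifies every perturbation while the data are being collected. When the system matrices are bounded in spectral norm, this amplification is exponential in the dimension for every policy \cite{chenhazan}. This suggests that safe exploration requires exponentially small disturbances.

We show that polyhedral constraints behave differently. As in \cite{bdt}, the disturbance is bounded but otherwise arbitrary, and guarantees hold in the worst case. We consider (i)~a single trajectory and deterministic policies; (ii)~symmetric polytopes with at most $N$ pairs of facets as constraint sets; (iii)~a known bound $a>1$ on the system gains, measured in the norms of these polytopes; (iv)~a known margin with which the model-based problem is feasible. The \emph{price} of safe exploration is $\log(1/\delta^\star)$, where $\delta^\star$ is the supremal size of disturbance and initial state, relative to the state constraint set, that some policy tolerates forever.

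\textbf{Contribution.} Under these assumptions, and up to constants depending only on $a$ and on the margin, we prove the following.
\begin{itemize}
\item If the input matrix is known up to a small dimension-independent error, the price for $m$ inputs is at most $\sqrt m\log N$ (Theorem~\ref{thm:main}). The state matrix is unknown and may be dense, and the system need not be controllable.
\item For fully actuated systems with $n$ states, known input matrix and $n\le N\le2^n$, the price for the worst polytope has exact order $\sqrt{n\log N}$ (Theorem~\ref{thm:sharp}). Hence the first bound is optimal up to a factor $\sqrt{\log N}$.
\item If both matrices are unknown, the input set is a box and at most $\nu$ inputs act directly on each state constraint, the price is at most $(\sqrt m+\nu)\log N$. This is optimal up to the logarithm when both sets are boxes and $n=m$ (Theorem~\ref{thm:sparse}).
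\end{itemize}
The square root comes from a balance. An experiment of length of order $\kappa\log N$ suffices to predict the response to every admissible input with squared Euclidean norm at most a small multiple of $\kappa$. A gain learned online needs a larger correction only $O(m\log N/\kappa)$ times. Both statements rest on the $\ell_1$ bounds on the multipliers in Farkas lemma, the tool behind the linear program of \cite{bdt}.

\textbf{Related work.} Chen and Hazan \cite{chenhazan} proved the exponential lower bound under spectral-norm priors. Upper bounds of nearly the same order, obtained by identifying the system, are in \cite{chenhazan,cghm}. In \cite{hwq,znq}, the dimension is replaced by the number of unstable modes, under spectral assumptions and with a random initial state or random noise. Our prior is different, and under it the number of unstable modes can be as large as $m$. We know of no earlier worst-case guarantee for these classes that is subexponential in $m$. The scalar minimax peak problem is treated in \cite{ho}, and mirror descent is used in \cite{boveiri} to reduce the dimension dependence of regret in adaptive control. Safe learning under constraints is studied in \cite{dean} from a sufficiently accurate initial model, and in \cite{ahmadi} with initial states chosen by the learner.

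Several of our tools are borrowed. Geometrically growing probes, and adversaries that reveal the state matrix one direction at a time, appear in \cite{chenhazan}. Lemma~\ref{lem:excitation} is a convolution version of the width estimates of Kashin, Garnaev--Gluskin and Carl--Pajor (see \cite{fpru,carlpajor}). We prove it by Maurey's sampling argument, in the manner of the transfer principle in \cite{oliveira}. Lemma~\ref{lem:far} adapts a packing argument of \cite{fpru}, and widths were linked to the speed of identification in \cite{zames}. The feedback laws use exponentiated gradient \cite{kivinen}, the projection algorithm with dead zone \cite{goodwin}, and a superposition of finite responses as in system level synthesis \cite{sls}.

\textbf{Structure.} Section~\ref{sec:prel} collects preliminaries. Section~\ref{sec:main} states the problem, the results and the policy. Proofs are in Section~\ref{sec:proofs} and in the appendix, and Section~\ref{sec:example} gives an example.

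\section{Notation and preliminaries}
\label{sec:prel}

The state and input constraints are the bounded sets
\[
\cS:=\{x\in\real^n\colon |s_i^\top x|\le1,\ i=1,\dots,n_s\},\qquad
\cU:=\{u\in\real^m\colon |f_i^\top u|\le1,\ i=1,\dots,n_u\},
\]
and $N\ge\max\{n_s,n_u,3\}$. Boundedness implies $n,m\le N$. We set $\|x\|:=\max_i|s_i^\top x|$ for states and $\|u\|:=\max_i|f_i^\top u|$ for inputs, and write $\|\cdot\|_*$ for the dual norms. Matrices carry the induced norms, so that, e.g., $\|B\|\le a$ means $B\cU\subseteq a\cS$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural.

We use three known facts. The first is Farkas lemma for symmetric polytopes.

\begin{fact}\label{fact:farkas}
The dual unit balls are the convex hulls of $\{\pm s_i\}$ and of $\{\pm f_i\}$, respectively. Consequently, a bound on an induced norm of a matrix is equivalent to polynomially many linear constraints on the matrix and on auxiliary multipliers.
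\end{fact}

\begin{fact}[John's theorem, see \cite{ball}]\label{fact:john}
After a linear change of input coordinates, $|f_i|\le1$ for all $i$, and there are $c_i\ge0$ with $\sum_ic_if_if_i^\top=I$ and $\sum_ic_i=m$. In particular, $\|u\|\le|u|\le\sqrt m\|u\|$.
\end{fact}

We use these coordinates in all upper bounds. For $\cU=[-1,1]^m$ they are the original ones.

\begin{fact}[{\cite[Lemma~2.3]{fpru}}]\label{fact:sets}
For integers $0<p<M$, a set with $M$ elements has a family of at least $(M/(4p))^{p/2}$ subsets of size $p$ whose pairwise intersections have fewer than $p/2$ elements.
\end{fact}

\section{Guarantees and limits for safe exploration}
\label{sec:main}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_0\in\delta\cS,\quad d_t\in\delta\cS\ \text{ for all }t\ge0.
\end{equation}
Fix $a>1$ and $\lambda\in[0,1)$, and let $\eta:=(1-\lambda)/8$. The symbols $c$, $C$ and $n_0$ denote positive constants that depend only on $a$ and $\lambda$ and may change from line to line.

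\subsection{The model-based problem}

Let $\cP$ be the set of pairs $(A,B)$ such that
\begin{equation}\label{class}
\|A\|\le a,\qquad \|B\|\le a,\qquad \|A+BK\|\le\lambda\ \text{ for some $K$ with }\|K\|\le1.
\end{equation}
The last condition says that $u=Kx$ respects $\cU$ on $\cS$ and makes $\cS$ robustly invariant for $\delta=1-\lambda$. If $(A,B)$ is known, such a $K$ is found by linear programming. The tolerable $\delta$ then does not depend on the dimensions.

\subsection{The data-based problem formulation}

A \emph{policy} is a sequence of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)$. It may depend on $\cS$, $\cU$, $a$, $\lambda$, $\delta$ and on a prior class $\mathcal Q\subseteq\cP$, but not otherwise on $(A,B)$ or $K$.

\begin{definition}
A policy is \emph{$\delta$-safe for $\mathcal Q$} if, for every $(A,B)\in\mathcal Q$, every solution of \eqref{sys} satisfies $x_t\in\cS$ and $u_t\in\cU$ for all $t\ge0$. The \emph{price} of $\mathcal Q$ is $\Lambda(\mathcal Q):=\log(1/\delta^\star)$, where $\delta^\star$ is the supremum of the $\delta$ for which a $\delta$-safe policy exists.
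\end{definition}

\begin{problem}\label{problem}
Determine the price, and a policy that attains it, in terms of the dimensions and the number of facets.
\end{problem}

\subsection{The data-based solution}

For a known nominal input matrix $B_0$, let $\cP(B_0):=\{(A,B)\in\cP\colon\|B-B_0\|\le\eta\}$. Our main result is proved in Section~\ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
For all $\cS$, $\cU$ and $B_0$,
\[
\Lambda(\cP(B_0))\le C\sqrt m\,\log N .
\]
The bound is attained by the policy of Section~\ref{sec:policy}, whose open-loop experiment lasts at most $C\sqrt m\log N$ steps. Under this policy, each solution also satisfies $\max\{\|x_t\|,\|u_t\|\}\le C\delta$ for all sufficiently large $t$.
\end{theorem}

For the fully actuated case, take $m=n$, $\cU=\cS$ and
\[
\cF(\cS):=\{(A,aI)\colon\|A\|\le a\}.
\]
The gain $K=-A/a$ shows that $\cF(\cS)\subseteq\cP(aI)$. Any known invertible $B$ with $B\cU=a\cS$ reduces to this case by a change of input coordinates. Here we obtain the exact order.

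\begin{theorem}\label{thm:sharp}
Let $n\ge n_0$ and $n\le N\le2^n$.
\begin{enumerate}
\item Every $\cS$ with at most $N$ pairs of facets satisfies $\Lambda(\cF(\cS))\le C\sqrt{n\log N}$.
\item Some $\cS$ with at most $N$ pairs of facets satisfies $\Lambda(\cF(\cS))\ge c\sqrt{n\log N}$. For $N\le n^2$, one can take $\cS=[-1,1]^n$.
\end{enumerate}
\end{theorem}

The nominal matrix is not needed when actuation is sparse. For $\cU=[-1,1]^m$ and $\nu\in\{1,\dots,m\}$, let $\cP_\nu$ consist of the pairs in $\cP$ for which each $B^\top s_i$ has at most $\nu$ nonzero entries. The positions, signs and values of these entries are unknown.

\begin{theorem}\label{thm:sparse}
For $\cU=[-1,1]^m$ and every $\cS$,
\[
\Lambda(\cP_\nu)\le C(\sqrt m+\nu)\log N.
\]
If also $\cS=[-1,1]^m$ and $m\ge n_0$, then $\Lambda(\cP_\nu)\ge c(\sqrt{m\log m}+\nu)$.
\end{theorem}

Since $\cP_m=\cP$, the case $\nu=m$ shows that some information on $B$ is necessary for a price sublinear in $m$.

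\begin{remark}[Data that are not rich]
Suppose the experiment has length $T<n$, as it does in Theorem~\ref{thm:main} when $n$ is large and $N$ is polynomial in $n$. Then some $h\ne0$ is orthogonal to $x_0,\dots,x_{T-1}$, and $(A+eh^\top,B)$ explains the data for every $e\in\real^n$. The linear program of \cite{bdt} is therefore infeasible on these data. Our policy remains safe because it uses the prior and keeps adapting.
\end{remark}

\subsection{The policy}
\label{sec:policy}

We describe the policy for $\delta=1$. For other values one applies $u_t=\delta\,\pi_t(x_0/\delta,\dots,x_t/\delta)$. By linearity, if all states and inputs have norm at most $G$ for $\delta=1$, the rescaled policy is $\delta$-safe for every $\delta\le1/G$.

Let $\mu:=1-\eta$ and $\varrho:=1-6\eta$, and let $L$ be the least positive integer with
\begin{equation}\label{L}
2a(\varrho/\mu)^L\le\eta .
\end{equation}
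The policy has one design parameter $\kappa\in\{1,2,4,\dots\}$. Set $k:=\lceil8\kappa\log(2N)\rceil$. The next lemma, proved in the appendix, replaces persistence of excitation.

\begin{lemma}\label{lem:excitation}
There are $g_0,\dots,g_{k-1}\in\real^m$ with $\|g_i\|\le2\sqrt k$ such that every sequence $h_0,h_1,\dots$ in $\real^m$ with $\|h_l\|_*\le4^{-l}$ satisfies
\[
|h_0|\le4\max_{0\le i<k}\Big|\sum_{l=0}^ih_l^\top g_{i-l}\Big|+\frac{12}{\sqrt\kappa}.
\]
\end{lemma}

\emph{Experiment.} Let $H:=L+1$, $R:=4a^H$, $M:=(H+1)\sqrt\kappa$ and $T:=kH$. For $t<T$ apply
\begin{equation}\label{experiment}
u_{iH}=MR^ig_i\quad(0\le i<k),\qquad u_t=0\ \text{ otherwise}.
\end{equation}

\emph{Linear program.} At time $T$, find $(\hat A,\hat B,\hat K)$ such that
\begin{align}
&\|\hat A\|\le a,\quad\|\hat B\|\le a,\quad\|x_{t+1}-\hat Ax_t-\hat Bu_t\|\le1\quad(0\le t<T),\label{consistent}\\
&\|\hat B-B_0\|\le\eta,\quad\|\hat K\|\le1,\quad\|\hat A+B_0\hat K\|\le\lambda+\eta.\label{lp}
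\end{align}
This is a linear program by Fact~\ref{fact:farkas}, and the true $(A,B,K)$ is feasible for it. Put $F:=\hat A+\hat B\hat K$ and $G_l:=\hat KF^l\hat B$. Then $\|F\|\le\lambda+2\eta=\varrho$, $\|G_l\|\le a$ and $\|B-\hat B\|\le2\eta$. Define
\begin{equation}\label{Q}
|w|_Q^2:=|w|^2+\sum_{l=0}^{L-1}|G_lw/a|^2=\sum_r\omega_r(\varphi_r^\top w)^2 .
\end{equation}
The second expression comes from Fact~\ref{fact:john}: $\varphi_r$ runs over the vectors $f_i$ and $G_l^\top f_i/a$ with $c_i>0$, and $\omega_r$ is the corresponding $c_i$. Thus $\|\varphi_r\|_*\le1$ and $\sum_r\omega_r=Hm$. Write $\Phi w:=(\varphi_r^\top w)_r$ and $\langle q,q'\rangle_\omega:=\sum_r\omega_rq_rq'_r$, so that $|\Phi w|_\omega=|w|_Q$. Finally, let
\begin{equation}\label{threshold}
C_1:=96La^{L+3},\qquad \Gamma:=\frac{\eta\mu^L\sqrt\kappa}{2LC_1}.
\end{equation}

\emph{Feedback.} The controller stores a scale $\sigma_t$, past corrections $w_t\in\real^m$ and, for each $r$, a probability distribution $p_{t,r}$ on the signed normals $s\in\{\pm s_i\}$. Initially $\sigma_T:=\max\{\|x_T\|,1/\eta\}$, $w_t:=0$ for $t<T$, and each $p_{T,r}$ is uniform. For $t\ge T$, proceed as follows.
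\begin{enumerate}
\item Compute
\[
z_t:=\sum_{j=0}^{L-1}F^j\hat Bw_{t-1-j},\qquad \xi_t:=x_t-z_t,\qquad q_{t,r}:=\sum_sp_{t,r}(s)\,s^\top\xi_t/\sigma_t .
\]
Let $\hat v_t$ minimize $|q_t-\Phi v|_\omega$ over $v\in\cU$, and apply $u_t=\hat Kz_t+\sigma_t\hat v_t$.
\item After measuring $x_{t+1}$, compute
\[
y_t:=x_{t+1}-\sum_{j=1}^{L-1}F^j\hat Bw_{t-j},\qquad
\mathcal C_t:=\{v\in\cU\colon\|y_t/\sigma_t+\hat B(v-\hat v_t)\|\le\mu\}.
\]
Let $v_t$ minimize $|q_t-\Phi v|_\omega$ over $v\in\mathcal C_t$, and let $e_t:=q_t-\Phi v_t$.
\item If $|e_t|_\omega\le\Gamma$, set
\[
w_t:=\sigma_t(\hat v_t-v_t),\qquad \sigma_{t+1}:=\max\{\mu\sigma_t,1/\eta\},\qquad p_{t+1,r}:=p_{t,r}.
\]
Otherwise call $t$ a \emph{miss}, and set
\[
w_t:=0,\qquad \sigma_{t+1}:=3a\sigma_t,\qquad p_{t+1,r}(s)\propto p_{t,r}(s)\exp(-e_{t,r}\,s^\top\xi_t/\sigma_t).
\]
\end{enumerate}

The set $\mathcal C_t$ contains the normalized inputs that appear, in hindsight, to contract $\xi_t$. If the applied input was close to this set in the norm \eqref{Q}, the effect of the difference is moved into $z_{t+1}$, on which the fitted model is accurate. Otherwise the controller enlarges its scale and updates the distributions, which estimate Farkas multipliers of the unknown gain $K$.

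\begin{remark}[Computation]
Each step solves two convex quadratic programs of size polynomial in $N$. The coordinates of Fact~\ref{fact:john} and the vectors $g_i$ are fixed offline. Independent standard Gaussian vectors satisfy Lemma~\ref{lem:excitation} with probability at least $1-2(2N)^{-2\kappa}$, and one successful draw works for all systems and disturbances. We do not give an efficient test for success.
\end{remark}

\section{Proofs}
\label{sec:proofs}

In the proofs of the upper bounds we take $\delta=1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

We first determine what the experiment reveals. We then show that $\sigma_t$ bounds the state, and finally we count the misses.

\begin{lemma}\label{lem:markov}
Let $\|A\|,\|B\|\le a$ and apply \eqref{experiment} with any integer $L\ge1$. If $(\hat A,\hat B)$ satisfies \eqref{consistent}, then $D_j:=A^jB-\hat A^j\hat B$ satisfies
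\begin{equation}\label{markov}
|D_j^\top s_i|\le32a^{j+1}/\sqrt\kappa\qquad(0\le j\le L,\ 1\le i\le n_s).
\end{equation}
Moreover, $x_0,\dots,x_T$ and $u_0,\dots,u_{T-1}$ have norm at most $\exp(C'\kappa\log N)$, where $C'$ depends only on $a$ and $L$.
\end{lemma}

\begin{proof}
Fix $j\le L$ and a normal $s\in\{s_1,\dots,s_{n_s}\}$. For $0\le i<k$, let $t:=iH+j+1\le T$. Expand $x_t$ once with the true system and once with $(\hat A,\hat B)$ and its residuals in \eqref{consistent}. In each expansion, the initial state and the disturbances or residuals contribute a vector of norm at most $(t+1)a^t$. Subtracting gives
\begin{equation}\label{difference}
\Big|\sum_{l=0}^iMR^{i-l}s^\top D_{lH+j}\,g_{i-l}\Big|\le2(t+1)a^t .
\end{equation}
Set $h_l:=D_{lH+j}^\top s/(2a^{j+1}R^l)$. Since $\|D_{lH+j}\|\le2a^{lH+j+1}$, we have $\|h_l\|_*\le4^{-l}$. Divide \eqref{difference} by $2a^{j+1}MR^i$ and use $t+1\le(i+1)(H+1)\le4^i(H+1)$ to obtain
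\[
\Big|\sum_{l=0}^ih_l^\top g_{i-l}\Big|\le\frac{t+1}{4^iM}\le\frac1{\sqrt\kappa}.
\]
Lemma~\ref{lem:excitation} yields $|h_0|\le16/\sqrt\kappa$, which is \eqref{markov}.

The inputs have norm at most $2\sqrt kMR^k$. For $t\le T$,
\[
\|x_t\|\le(T+1)a^T+\sum_{i<k}a^{T-iH}\,2\sqrt kMR^i\le a^T\big(T+1+2\sqrt kM4^k\big).
\]
Since $T=kH$ and $\kappa\le k$, the logarithms of both bounds are at most a constant times $k$.
\end{proof}

\begin{lemma}\label{lem:prediction}
Let $E:=A+B\hat K-F$. For $0\le j<L$ and all $w\in\real^m$, $\|EF^j\hat Bw\|\le C_1|w|_Q/\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=32a^{L+1}/\sqrt\kappa$. By \eqref{markov}, $\|D_jw\|\le\varepsilon|w|$ for $j\le L$. The identity $(A-\hat A)\hat A^j\hat B=D_{j+1}-AD_j$ then gives $\|(A-\hat A)\hat A^j\hat Bw\|\le2a\varepsilon|w|$ for $j<L$. We also have
\[
F^j\hat B=\hat A^j\hat B+\sum_{l<j}\hat A^{j-1-l}\hat BG_l,\qquad |w|\le|w|_Q,\qquad |G_lw|\le a|w|_Q\quad(l<L).
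\]
Hence $\|(A-\hat A)F^j\hat Bw\|\le2a^2L\varepsilon|w|_Q$. Since $EF^j\hat B=(A-\hat A)F^j\hat B+D_0G_j$, we obtain
\[
\|EF^j\hat Bw\|\le3a^2L\varepsilon|w|_Q=C_1|w|_Q/\sqrt\kappa.\qedhere
\]
\end{proof}

From now on, $K$ is a fixed gain satisfying \eqref{class} for the true system.

\begin{lemma}\label{lem:invariance}
For all $t\ge T$, $\|\xi_t\|\le\sigma_t$ and $v_t^\star:=K\xi_t/\sigma_t\in\mathcal C_t$. In particular, the feedback is well defined. Moreover, $\|w_t\|\le2\sigma_t$ and $|w_t|_Q\le2\Gamma\sigma_t$.
\end{lemma}

\begin{proof}
We have $\|\xi_T\|=\|x_T\|\le\sigma_T$. Assume that $\|\xi_t\|\le\sigma_t$ and that the bounds on the corrections hold before time $t$. Substituting $x_t=\xi_t+z_t$ and $u_t=\hat Kz_t+\sigma_t\hat v_t$ in \eqref{sys} gives
\[
y_t=A\xi_t+\sigma_tB\hat v_t+\zeta_t,\qquad \zeta_t:=Ez_t+F^L\hat Bw_{t-L}+d_t .
\]
In both branches of step~3, the new scale is at least $\mu$ times the old one and at least $1/\eta$. Thus $\sigma_{t-j}\le\mu^{-j}\sigma_t$ whenever $t-j\ge T$. Lemma~\ref{lem:prediction}, \eqref{threshold} and \eqref{L} give
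\[
\|Ez_t\|\le\frac{LC_1}{\sqrt\kappa}\,2\Gamma\mu^{-L}\sigma_t=\eta\sigma_t,\qquad
\|F^L\hat Bw_{t-L}\|\le2a(\varrho/\mu)^L\sigma_t\le\eta\sigma_t,\qquad
\|d_t\|\le1\le\eta\sigma_t .
\]
We have $v_t^\star\in\cU$ and
\[
y_t/\sigma_t+\hat B(v_t^\star-\hat v_t)=(A+BK)\xi_t/\sigma_t+(B-\hat B)(\hat v_t-v_t^\star)+\zeta_t/\sigma_t .
\]
The right-hand side has norm at most $\lambda+4\eta+3\eta=\mu$. Hence $v_t^\star\in\mathcal C_t$.

By definition, $\xi_{t+1}=y_t-\hat Bw_t$. Suppose $t$ is not a miss. Then $v_t\in\mathcal C_t$ gives $\|\xi_{t+1}\|\le\mu\sigma_t\le\sigma_{t+1}$, and $\hat v_t,v_t\in\cU$ gives $\|w_t\|\le2\sigma_t$. Since $\hat v_t$ minimizes over $\cU\supseteq\mathcal C_t$,
\[
|\hat v_t-v_t|_Q\le|q_t-\Phi\hat v_t|_\omega+|e_t|_\omega\le2|e_t|_\omega\le2\Gamma .
\]
If $t$ is a miss, then $w_t=0$, and $v_t\in\mathcal C_t$ gives $\|\xi_{t+1}\|=\|y_t\|\le(\mu+2a)\sigma_t\le\sigma_{t+1}$.
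\end{proof}

\begin{lemma}\label{lem:misses}
The total number of misses is at most $2Hm\log(2N)/\Gamma^2$.
\end{lemma}

\begin{proof}
Since $\|K^\top\varphi_r\|_*\le1$, Fact~\ref{fact:farkas} provides a probability distribution $p_r^\star$ with $K^\top\varphi_r=\sum_sp_r^\star(s)s$. Consider the weighted relative entropy
\[
W_t:=\sum_r\omega_r\sum_sp_r^\star(s)\log\frac{p_r^\star(s)}{p_{t,r}(s)} .
\]
It is nonnegative, it changes only at misses, and $W_T\le Hm\log(2N)$.

Let $t$ be a miss. The numbers $s^\top\xi_t/\sigma_t$ lie in $[-1,1]$. Their mean is $q_{t,r}$ under $p_{t,r}$ and $\varphi_r^\top v_t^\star$ under $p_r^\star$. By Hoeffding's lemma, the normalizing constant $Z_r$ of the update satisfies $\log Z_r\le-e_{t,r}q_{t,r}+e_{t,r}^2/2$. Therefore
\begin{align*}
W_t-W_{t+1}&=\sum_r\omega_r\big(-e_{t,r}\varphi_r^\top v_t^\star-\log Z_r\big)
\ge\langle e_t,q_t-\Phi v_t^\star\rangle_\omega-\tfrac12|e_t|_\omega^2\\
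&=\tfrac12|e_t|_\omega^2+\langle q_t-\Phi v_t,\Phi v_t-\Phi v_t^\star\rangle_\omega .
\end{align*}
The last inner product is nonnegative, because $\Phi v_t$ is the projection of $q_t$ on the convex set $\Phi\mathcal C_t$, which contains $\Phi v_t^\star$. Each miss thus lowers $W_t$ by at least $\Gamma^2/2$.
\end{proof}

We can now conclude. By \eqref{threshold} and Lemma~\ref{lem:misses}, there are at most $Cm\log N/\kappa$ misses. The scale increases only at misses, so Lemma~\ref{lem:markov} gives
\begin{equation}\label{tradeoff}
\sup_{t\ge T}\log\sigma_t\le C(\kappa+m/\kappa)\log N .
\end{equation}
By Lemma~\ref{lem:invariance},
\[
\|z_t\|\le2a\sigma_t\sum_{j\ge0}\varrho^j\mu^{-j-1}=\frac{2a\sigma_t}{5\eta},
\]
so $\|x_t\|$ and $\|u_t\|$ are at most $(1+a/\eta)\sigma_t$ for $t\ge T$. Earlier times are covered by Lemma~\ref{lem:markov}. Taking $\kappa$ to be the least power of two with $\kappa\ge\sqrt m$ gives the bounds on the price and on $T$. After the last miss, $\sigma_t$ reaches $1/\eta$ in finitely many steps, which gives the last claim. \hfill$\square$

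\subsection{Proof of the upper bound in Theorem~\ref{thm:sharp}}

Since $\cU=\cS$, we use the coordinates of Fact~\ref{fact:john} for both state and input. Run \eqref{experiment} with $L=1$, and choose $\hat A_T$ so that $(\hat A_T,aI)$ satisfies \eqref{consistent}. Write $\Delta_t:=A-\hat A_t$. Then $D_1=a\Delta_T$, and \eqref{markov} with Fact~\ref{fact:john} gives
\[
\|\Delta_T\|_F^2=\sum_ic_i|\Delta_T^\top s_i|^2\le1024a^2n/\kappa=:J .
\]
For $t\ge T$, apply $u_t=-\hat A_tx_t/a$. Then $x_{t+1}=\Delta_tx_t+d_t$ with $|d_t|\le\sqrt n$. If $|x_{t+1}|<4\sqrt n$, keep $\hat A_{t+1}:=\hat A_t$. Otherwise $x_t\ne0$, and we update $\hat A_{t+1}:=\hat A_t+x_{t+1}x_t^\top/|x_t|^2$. At an update,
\[
\|\Delta_{t+1}\|_F^2=\|\Delta_t\|_F^2-\frac{|x_{t+1}|^2-2x_{t+1}^\top d_t}{|x_t|^2}\le\|\Delta_t\|_F^2-\frac{|x_{t+1}|^2}{2|x_t|^2}.
\]
Since $\log r\le r^2/2$ for $r>0$, the product of the ratios $|x_{t+1}|/|x_t|$ over any set of updates is at most $e^J$.

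From any $t\ge T$, go back to the latest time at which the state had Euclidean norm below $4\sqrt n$, or to $T$ if there is no such time in between. All intermediate steps are updates, so
\[
\|x_t\|\le|x_t|\le\max\{|x_T|,4\sqrt n\}\,e^J .
\]
Also, $au_t=x_{t+1}-Ax_t-d_t$ gives $\|u_t\|\le\|x_{t+1}\|+\|x_t\|+1$. By Lemma~\ref{lem:markov} and $n\le N$, the price is at most $C(\kappa\log N+n/\kappa)$. Since $N\le2^n$, we have $\sqrt{n/\log N}\ge1$. Taking $\kappa$ to be the least power of two not below this number proves the claim. \hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{thm:sharp}}

Symbols introduced in this subsection are local to it. Fix $\delta>0$ and a $\delta$-safe policy for $\cF(\cS)$. We take $d_t=0$ and $x_0=\delta y_0$ with $\|y_0\|\le1$, and we build
\begin{equation}\label{adversary}
A=\sum_{t=1}^{T}\alpha_ty_t\psi_{t-1}^\top,\qquad \alpha_t>0,
\end{equation}
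one term at a time. Let $\cX_t:=\operatorname{span}\{x_0,\dots,x_{t-1}\}$ and $\cX_0:=\{0\}$. Once $x_0,\dots,x_{t-1}$ are fixed, so is $u_{t-1}$. We choose $\psi_{t-1}$ orthogonal to $\cX_{t-1}$, then choose $y_t$, and set
\[
x_t:=\Big(au_{t-1}+\sum_{i=1}^{t-1}\alpha_iy_i\psi_{i-1}^\top x_{t-1}\Big)+\alpha_t(\psi_{t-1}^\top x_{t-1})\,y_t .
\]
All later terms of \eqref{adversary} vanish on $x_{t-1}$. Hence $x_0,\dots,x_T$ is the closed-loop trajectory for the final matrix $A$.

Let $h_t$ be the distance from $x_t$ to $\cX_t$ in a seminorm specified below. We will arrange that $\psi_{t-1}^\top x_{t-1}=h_{t-1}$, and that $y_t$ has distance at least $\theta$ from $\cX_t$ in the seminorm used at time $t$. The term in parentheses does not depend on $y_t$. By the triangle inequality, one of the two signs of $y_t$ then gives
\begin{equation}\label{growth}
h_t\ge\alpha_t\theta h_{t-1},
\end{equation}
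and we always take that sign. It remains to sustain the construction for long enough while keeping $\|A\|\le a$.

\begin{lemma}\label{lem:far}
Let $\theta\in(0,1)$, let $\cX\subseteq\real^n$ be a subspace of dimension at most $T$, and let $\mathcal J$ be a set of at least $n/2$ coordinates. Suppose that the positive integer $p$ satisfies
\begin{equation}\label{packing}
(n/(8p))^{p/2}>(1+4/(1-\theta))^T .
\end{equation}
Then some $y\in\{0,\pm1\}^n$, supported on at most $2p$ coordinates of $\mathcal J$, has $\ell_\infty$ distance at least $\theta$ from $\cX$.
\end{lemma}

\begin{proof}
Suppose not, and define $q(g):=\max\{g^\top z\colon z\in\cX,\ \|z\|_\infty\le2\}$. This is a norm on $\real^n/\cX^\perp$, a space of dimension at most $T$, and $q(g)\le2\|g\|_1$. If $g$ is supported on at most $2p$ coordinates of $\mathcal J$, some $z\in\cX$ is within $\theta$ of $\sign(g)$. Hence $q(g)\ge(1-\theta)\|g\|_1$.

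Condition \eqref{packing} implies $p<n/8$, so Fact~\ref{fact:sets} applies to $\mathcal J$. The indicator vectors of the resulting sets are at least $(n/(8p))^{p/2}$ points in the $q$-ball of radius $2p$, with mutual $q$-distances above $(1-\theta)p$. Comparing volumes, there are at most $(1+4/(1-\theta))^T$ such points. This contradicts \eqref{packing}.
\end{proof}

\emph{Case $N\le n^2$.} Let $\cS=[-1,1]^n$ and use $\ell_\infty$ distances. Set
\[
\theta:=a^{-1/2},\quad \alpha_t:=a,\quad \beta:=\log\Big(1+\frac4{1-\theta}\Big)>1,\quad p:=\Big\lfloor\sqrt{\frac n{\log n}}\Big\rfloor,\quad T:=\Big\lfloor\frac{p\log n}{8\beta}\Big\rfloor .
\]
For $n\ge n_0$ we have $n/(8p)>n^{1/4}$, which gives \eqref{packing}. We also have $2p(T+1)\le n/4+2p\le n/2$. Lemma~\ref{lem:far}, applied each time to the coordinates not yet used, thus provides $y_0,\dots,y_T$ with disjoint supports.

By duality there is $\psi_t$ orthogonal to $\cX_t$ with $\|\psi_t\|_1\le1$ and $\psi_t^\top x_t=h_t$. Every nonzero row of $A$ equals $\pm a\psi_t^\top$ for some $t$, so $\|A\|\le a$. Safety and \eqref{growth} give
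\[
1\ge\|x_T\|\ge h_T\ge\delta\theta a^{T/2}.
\]
Hence $\log(1/\delta)\ge c\sqrt{n\log n}$, and the claim follows from $\log N\le2\log n$.

\emph{Case $N>n^2$.} Set
\[
\theta:=a^{-1/4},\quad \beta:=\log\Big(1+\frac2{1-\theta}\Big),\quad r:=\Big\lfloor\frac{\log N}{2\beta}\Big\rfloor,\quad b:=\Big\lfloor\sqrt{\frac nr}\Big\rfloor,\quad \ell:=\Big\lfloor\frac{(1-\theta^2)r}3\Big\rfloor .
\]
Since $N>n^2$, both $r$ and $\ell$ are as large as we need for $n\ge n_0$. Since $N\le2^n$, we have $r\le n$ and $b\ge1$.

A maximal $(1-\theta)$-separated subset of the unit sphere of $\real^r$ has at most $e^{\beta r}\le\sqrt N$ points. With these points as normals we obtain a symmetric polytope $P$ whose norm lies between $\theta|z|$ and $|z|$. Let
\[
\cS:=P^{b^2}\times[-1,1]^{n-b^2r}.
\]
It has at most $n\sqrt N\le N$ pairs of facets. Arrange the $b^2$ blocks in $b$ groups of $b$ blocks $x^{j,1},\dots,x^{j,b}\in\real^r$. Give group $j$ the inner product $\langle x,x'\rangle_{(j)}:=b^{-1}\sum_i(x^{j,i})^\top x'^{\,j,i}$. The associated seminorm on $\real^n$ satisfies $|x|_{(j)}\le\|x\|/\theta$.

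Let $T:=b\ell-1$, and assign the times $0,\dots,T$ to the groups in order, $\ell$ consecutive times each. At a time $t$ assigned to group $j$, distances are measured in $|\cdot|_{(j)}$. Let $\Pi_t$ be the orthogonal projector, in the space of this group, onto the restriction of $\cX_t$.

For $\epsilon\in\{\pm1\}^b$, the map $\iota z:=(\epsilon_1z,\dots,\epsilon_bz)$ is an isometry from $\real^r$ into the group. The average of $\iota\iota^*$ over all $\epsilon$ is $I/b$. At the first time $t_0$ of the group we can therefore fix $\epsilon$ so that
\[
\tr(\iota^*\Pi_{t_0}\iota)\le\dim(\cX_{t_0})/b\le\ell .
\]
Each step adds at most one dimension to the range of $\Pi_t$, so this trace is at most $2\ell$ at all times of the group. At time $t$, the orthogonal complement of the previously chosen $z_{t_0},\dots,z_{t-1}\in\real^r$ has dimension at least $r-\ell$. It thus contains a unit vector $z_t$ with
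\[
|\Pi_t\iota z_t|_{(j)}^2\le\frac{2\ell}{r-\ell}\le1-\theta^2 .
\]
Let $y_t$ equal $\iota z_t$ on group $j$ and zero elsewhere, the sign of $z_t$ being chosen as for \eqref{growth}. Then $\|y_t\|\le1$, and $y_t$ has distance at least $\theta$ from $\cX_t$.

Define $\psi_t$ by $\psi_t^\top x:=\langle(I-\Pi_t)x_t,x\rangle_{(j)}/h_t$, with $x_t$ restricted to group $j$. Here $h_t>0$ by $h_0=\delta$ and \eqref{growth}. Within a group, the vectors $(I-\Pi_t)x_t/h_t$ are orthonormal, since they arise from Gram--Schmidt orthogonalization. Choose $\alpha_t:=a\theta\sqrt{1-\theta^2}$ if $t$ is the first time of its group, and $\alpha_t:=a\theta^2$ otherwise.

Up to sign, each block of $Ax$ in group $j$ equals $\sum_t\alpha_t(\psi_{t-1}^\top x)z_t$, summed over the times $t\ge1$ of that group. These $z_t$ are orthonormal. By Bessel's inequality, the squared Euclidean norm of the block is at most
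\[
a^2\theta^2(1-\theta^2)|x|_{(j-1)}^2+a^2\theta^4|x|_{(j)}^2\le a^2\|x\|^2,
\]
where the first term is absent for $j=1$. Hence $\|A\|\le a$.

The factor in \eqref{growth} is $a\theta^3=a^{1/4}$ within a group, and a positive constant depending only on $a$ at each change of group. For $n\ge n_0$, $\ell$ is large enough that
\[
1\ge\|x_T\|\ge\theta h_T\ge\delta a^{b\ell/8}.
\]
Finally, $b\ell\ge c\sqrt{nr}\ge c\sqrt{n\log N}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $\kappa$ be the least power of two not below $\max\{\sqrt m,\,2\nu(32a/\eta)^2\}$. Run \eqref{experiment}, which does not involve $B_0$. Select any $(A',B')\in\cP_\nu$ that satisfies \eqref{consistent}. The true pair is one, and we make no claim on the complexity of this selection.

Each $(B-B')^\top s_i$ has at most $2\nu$ nonzero entries. By \eqref{markov} with $j=0$,
\[
\|B-B'\|=\max_i\|(B-B')^\top s_i\|_1\le\sqrt{2\nu}\,\frac{32a}{\sqrt\kappa}\le\eta .
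\]
Thus $(A,B)\in\cP(B')$. We continue with the policy of Section~\ref{sec:policy}, using the same data and $B_0:=B'$. The upper bound follows from \eqref{tradeoff} and the estimates after it.

Now let $\cS=\cU=[-1,1]^m$. Since $\cF(\cS)\subseteq\cP_\nu$, Theorem~\ref{thm:sharp} gives $\Lambda(\cP_\nu)\ge c\sqrt{m\log m}$. It remains to show $\Lambda(\cP_\nu)\ge(\nu-1)\log a$.

Let $\mathrm e_1$ be the first basis vector, $A:=a\mathrm e_1\mathrm e_1^\top$, $x_0:=\delta\mathrm e_1$ and $d_t:=0$. Let $u_0,\dots,u_{\nu-2}$ be the inputs that a given policy produces along $x_t=a^t\delta\mathrm e_1$. Choose $b$ supported on the first $\nu$ coordinates, orthogonal to these $\nu-1$ inputs, with $\|b\|_1=a$. For $B:=\mathrm e_1b^\top$, the gain $K:=-\sign(b)\mathrm e_1^\top$ gives $A+BK=0$, so $(A,B)\in\cP_\nu$. The first $\nu-1$ inputs have no effect on this system, and safety requires $a^{\nu-1}\delta\le1$. \hfill$\square$

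\section{Example}
\label{sec:example}

Consider a platoon of $m\ge2$ vehicles. Let $p_i$ and $v_i$ be the deviations of position and velocity of vehicle $i$ from its reference, and let $\tau$ be the sampling time. In the coordinates $p_i$ and $y_i:=2(p_i+\tau v_i)$, the Euler discretization is, apart from the disturbance,
\[
p_i^+=\tfrac12y_i,\qquad y_i^+=2y_i-2p_i+\gamma_i^\top x+\beta_iu_i .
\]
Here $x=(p,y)$, the vector $\gamma_i$ collects friction and interactions with the other vehicles, and $\beta_i$ is the actuator gain. Let $\cS=[-1,1]^{2m}$ and $\cU=[-1,1]^m$. Assume only that $\|\gamma_i\|_1\le1$ and $5\le|\beta_i|\le6$. The interactions may be dense, and the signs of the gains are unknown.

The feedback $u_i=-(2y_i-2p_i+\gamma_i^\top x)/\beta_i$ shows that this underactuated system belongs to $\cP_1$ with $a=6$ and $\lambda=1/2$, for every $m$. By Theorem~\ref{thm:sparse}, a single policy keeps all such platoons within the constraints for $\delta=\exp(-C\sqrt m\log m)$. Its experiment has length $O(\sqrt m\log m)$, whereas state-input data of full row rank require at least $3m$ samples. Our constants are large, so this comparison is asymptotic in $m$.

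\section{Conclusion}

For symmetric polyhedral constraints, bounded gains, a feasibility margin, and nominally known or sufficiently sparse actuation, we showed that the price of deterministic safe exploration is at most $\sqrt m\log N$ up to constants. For fully actuated systems with known input matrix, the exact order for the worst polytope is $\sqrt{n\log N}$. It ranges from $\sqrt{n\log n}$ for a box to $n$ for exponentially many facets.

Three matters are not settled here: (i)~the factor $\sqrt{\log N}$ between Theorem~\ref{thm:main} and the lower bound; (ii)~randomized policies that may fail with positive probability, to which our lower bounds do not apply; (iii)~the optimal dependence on $a$ and $\lambda$, which matters for fast sampling.

\appendix

This appendix proves Lemma~\ref{lem:excitation}. For a sequence $h=(h_0,h_1,\dots)$, let $Y(h)\in\real^k$ have entries $Y_i(h):=\sum_{l\le i}h_l^\top g_{i-l}$, and let $\rms(Y):=|Y|/\sqrt k$. Write $\kappa=2^p$. Let $\mathcal H$ be the set of sequences $\tilde h$ such that $\tilde h_l=0$ for $l>p$ and, for $l\le p$, $4^l\tilde h_l$ is the average of $\kappa2^{-l}$ elements of $\{\pm f_j\}$, with repetitions allowed. It has at most $(2N)^{2\kappa}$ elements.

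Draw $g_0,\dots,g_{k-1}$ as independent standard Gaussian vectors. We claim that, with positive probability,
\begin{align}
&\frac1k\sum_{i<k}(f_j^\top g_i)^2\le4\quad\text{for all }j,\label{event1}\\
&|\tilde h_0|\le4\rms(Y(\tilde h))\quad\text{for all }\tilde h\in\mathcal H.\label{event2}
\end{align}
Since $|f_j|\le1$, we have $\mathbb E\exp(\frac14\sum_i(f_j^\top g_i)^2)\le2^{k/2}$. So \eqref{event1} fails for a given $j$ with probability at most $2^{k/2}e^{-k}\le e^{-k/2}$.

Fix $\tilde h\in\mathcal H$ with $\tilde h_0\ne0$. Given $g_0,\dots,g_{i-1}$, the variable $Y_i(\tilde h)$ is Gaussian with variance $|\tilde h_0|^2$. Whatever its mean, the conditional expectation of $\exp(-15Y_i(\tilde h)^2/(2|\tilde h_0|^2))$ is at most $1/4$. By iterated conditioning and Markov's inequality, \eqref{event2} fails for this $\tilde h$ with probability at most $e^{15k/32}4^{-k}\le e^{-k/2}$.

The total failure probability is at most $(N+(2N)^{2\kappa})e^{-k/2}\le2(2N)^{-2\kappa}<1$. Fix vectors that satisfy \eqref{event1} and \eqref{event2}. Then \eqref{event1} gives $\|g_i\|\le2\sqrt k$. It also gives $\rms(Y(h))\le2$ whenever $h$ has a single nonzero term and that term has dual norm at most one.

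Now let $\|h_l\|_*\le4^{-l}$ for all $l$, and let $h'$ be $h$ with the terms $l>p$ set to zero. Then
\begin{equation}\label{tail}
\rms(Y(h'))\le\rms(Y(h))+2\sum_{l>p}4^{-l}=\rms(Y(h))+\frac{2}{3\kappa^2}.
\end{equation}
By Fact~\ref{fact:farkas}, $4^lh_l$ is the mean of a distribution on $\{\pm f_j\}$. For each $l\le p$, draw $\kappa2^{-l}$ samples from it, all independent, and let $4^l\tilde h_l$ be their average. This defines a random $\tilde h\in\mathcal H$ with mean $h'$. Adding the variances of the independent samples gives
\[
\mathbb E\rms(Y(\tilde h))^2\le\rms(Y(h'))^2+\sum_{l\le p}\frac{4\cdot16^{-l}}{\kappa2^{-l}}\le\rms(Y(h'))^2+\frac5\kappa .
\]
By Jensen's inequality and \eqref{event2},
\[
|h_0|^2\le\mathbb E|\tilde h_0|^2\le16\big(\rms(Y(h'))^2+5/\kappa\big).
\]
Together with \eqref{tail}, this yields
\[
|h_0|\le4\rms(Y(h))+\frac{4(2/3+\sqrt5)}{\sqrt\kappa}\le4\max_i|Y_i(h)|+\frac{12}{\sqrt\kappa},
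\]
as claimed. \hfill$\square$

\end{document}
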